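# Time–Space Tradeoffs for Running Structured State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent sequence models are attractive at inference time because each sequence occupies a fixed amount of memory. The S4 model advances a scalar-input, scalar-output state space model (SSM) with $N$ states in $O(N)$ operations, for any step size $\Delta$. Buffering inputs in $s$ spare words lowers the amortized cost to $\tilde O(1+N/(s+1))$. We show that whether speed has to be bought with memory depends on whether $\Delta$ is fixed.

For a fixed step size, no spare words are needed, given a step counter and read-only tables shared by all sequences. (i) Every stable SSM can be run for $L\ge N$ steps to error $\varepsilon$ in $N$ complex words, with $O(\log^3N\log^2(L/\varepsilon))$ plane rotations in each step. (ii) Every real or complex SSM can be run exactly in $N$ words, with $O(\log^2N)$ amortized arithmetic operations.

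When a new step size arrives with each input, buffering is optimal up to logarithmic factors for exact one-pass evaluation of any minimal SSM. (iii) Over the reals, algebraic programs need $\Omega(N/(s+1))$ amortized writes per step. (iv) Over finite fields of odd size at least $9N^2$, the same bound holds for every deterministic cell-probe algorithm when $s\le(N-4)/3$.

## 1 Introduction

The throughput of a recurrent model depends on two resources. The memory held by each sequence limits the batch size, and the work done on that memory determines the cost of a token. In the **Structured State Space (S4)** model of Gu, Goel and Ré [1], both are linear in the state size $N$. Their Theorem 2 computes a step of the recurrence in $O(N)$ operations for any step size $\Delta$, and they present this bound as essentially optimal.

It is known that the work can be reduced by spending memory. One can collect inputs in a buffer and update the state once per block [2]. For fixed $\Delta$, online convolution supplies the outputs inside a block without delay [3–6]. With $s$ spare words, this **buffering** method costs $\tilde O(1+N/(s+1))$ per step. It reaches polylogarithmic time only when the buffer is nearly as large as the state, and it gives no improvement at the memory footprint of S4.

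In this work, we determine when this tradeoff is necessary. The deciding factor is the freedom to change $\Delta$, which S4 inherits from its continuous-time definition and uses to change sampling resolution. Later models let $\Delta$ vary from token to token [7, 8].

**Fixed step sizes.** Here the tradeoff disappears.

- *Stable in-place recurrence.* Any stable SSM can be run to error $\varepsilon$ inside its own $N$ words, with polylogarithmic work in every step. Apart from the insertion of the input, the state is changed only by plane rotations (Theorem 1).
- *Exact in-place recurrence.* Any real or complex SSM can be run exactly in $N$ words with $O(\log^2N)$ amortized operations. The same holds over finite fields that support the FFT (Theorem 2).

**Variable step sizes.** Here the tradeoff is unavoidable for exact computation, even if outputs may be postponed to the end of the sequence.

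- *Over the reals.* On an open set of streams, an algebraic program for a minimal SSM rewrites at least $N$ words in every $s+1$ steps, away from the ends of the stream. If outputs are due immediately, it reads $N$ words per step however much memory it has (Theorem 3).
- *Over finite fields.* For fields of odd size at least $9N^2$ and $s\le(N-4)/3$, the bound $\Omega(N/(s+1))$ holds with arbitrary encodings, adaptive addressing and free computation (Theorem 4).

Thus the $O(N)$ bound of S4 cannot be improved as an exact statement about arbitrary step sizes. Once the step size is fixed, it can be improved exponentially with no increase in memory per sequence.

## 2 Background: Recurrences and Their Cost

### 2.1 The Recurrent Representation

An SSM $(A,B,C)$ has $N$ states, one input and one output. Write $\sigma=2/\Delta$. The bilinear discretization used by S4 is

$$x_k=\bar A x_{k-1}+\bar B u_k,\qquad y_k=Cx_k,\qquad \bar A=(\sigma-A)^{-1}(\sigma+A),\qquad \bar B=2(\sigma-A)^{-1}B, \tag{1}$$

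for $k=1,\dots,L$, with $x_0=0$. This makes sense over any field of characteristic other than 2.

With a **fixed step size**, the $k$-th token is $u_k$. The convolution kernel is $\bar K=(C\bar A^j\bar B)_{j\ge0}$. We call the SSM *stable* if $\bar A$ has spectral radius below 1.

With a **variable step size**, the $k$-th token is $(\sigma_k,u_k)$, and step $k$ uses $\sigma=\sigma_k$. We require $\sigma_k$ to be *admissible*, meaning that $\sigma_k\ne0$ and $\sigma_k\pm A$ are invertible. Over $\mathbb R$, our lower bounds allow $\sigma_k$ to be restricted to any open interval of admissible values.

An SSM is *minimal* if the vectors $A^jB$ span the state space and the rows $CA^j$ span its dual. The HiPPO matrix of [1] has eigenvalues $-1,\dots,-N$. It therefore gives a stable SSM for every $\Delta>0$, and a minimal one for generic $B$ and $C$.

### 2.2 Measuring Time and Space

An **implementation** is a deterministic algorithm with $N+s$ cells. Each cell holds one field element, or *word*, and has fixed initial contents. At step $k$ the algorithm receives $k$ and the token, reads and writes cells, and may emit outputs. Only the cells survive to the next step, and old tokens cannot be read again.

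The output $y_j$ is emitted, together with its index, at a step between $j$ and $\min(j+d,L)$. We call $d$ the *delay*. When counting accesses, we count each cell at most once per step.

An implementation may use read-only tables that depend on the model, including $\Delta$ when it is fixed. Like model weights, these are shared by all sequences. We do not charge for storing or building them.

Our lower bounds also allow unlimited scratch space within a step. Our fixed-step algorithms need only $O(1)$ scratch words, and their tables have size $N$ times polylogarithmic factors.

### 2.3 Buffering: The Baseline Tradeoff

An *FFT field* is $\mathbb R$, $\mathbb C$, or a field $\mathbb F_q$ in which $q-1$ is divisible by a power of two that is at least $N$. The following bound is an application of standard polynomial arithmetic. Appendix D gives the proof.

**Lemma 2.1 (Buffering).** *Over an FFT field, a minimal SSM with $N\ge2$ states and variable step size has an exact implementation with $N+s$ cells, delay $d$, and scratch space within a step. For $m=1+\min(\lfloor s/2\rfloor,d,N-1)$, each block of $m$ steps takes $O(N)$ accesses and $O(N\log^2N)$ operations.*

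## 3 Method: Running a Fixed-Step SSM in Place

Section 3.1 explains why most of the state can be left alone in most steps. Section 3.2 describes the stable algorithm, and Section 3.3 states the guarantees. Proofs are in Appendix B.

### 3.1 Motivation: A Moving Basis

In the basis used by S4, every coordinate changes at every step. An implementation is free to use a different basis at each time, however.

During the next $w$ steps, inputs enter along at most $w$ directions, and the outputs depend on at most $w$ linear functionals of the present state. The rest of the state can be updated later. This suggests a hierarchy in which about $w$ coordinates are visited once every $w$ steps.

The difficulty is to move between the required bases quickly when every cell is already occupied.

### 3.2 Nested Approximations of the Normal Part

Every stable SSM is equivalent to one of the form

$$x_k=Je^{iH}x_{k-1}+\bar Bu_k,\qquad J=(I-\bar B\bar B^*)^{1/2}, \tag{2}$$

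with $H$ Hermitian. The transition matrix is unitary plus rank one, which is a discrete-time version of the normal plus low-rank structure of S4. Apart from the free evolution $e^{iH}$, a step involves only the space $E=\operatorname{span}\{\bar B,C^*\}$.

We combine three ingredients.

- **Frequency resolution.** Over $2^\ell$ steps, frequencies within $O(2^{-\ell})$ of each other can be described by a few polynomial moments. These moments define nested spaces $E\subseteq V_0\subseteq\dots\subseteq V_n=\mathbb C^N$, where $n=\lceil\log_2N\rceil$.
- **Compression.** Let $H_\ell$ be the compression of $H$ to $V_\ell$. For $2^\ell$ steps, it moves the vectors of $E$ almost exactly as $H$ does.
- **Deferred correction.** After $2^\ell$ steps, we undo the free evolution under $H_\ell$ and redo it under $H_{\ell+1}$. This is the unitary matrix
$$W_\ell=e^{i2^\ell H_{\ell+1}}\,e^{-i2^\ell H_\ell}. \tag{3}$$

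**Algorithm 1: In-Place Recurrence, Step $k$ (Sketch)**

1. $x\gets Je^{iH_0}x+\bar Bu_k$. This changes only the component in $V_0$.
2. Emit $\hat y_k=Cx$.
3. For $\ell=0,\dots,n-1$: if $2^\ell$ divides $k$, set $x\gets W_\ell x$.

### 3.3 Algorithms and Computational Complexity

A *rotation* is a unitary map on at most two cells.

**Theorem 1 (Stable In-Place Recurrence).** *Consider a stable complex SSM with $N\ge2$ states and a fixed step size. For $L\ge N$ and $0<\varepsilon\le1/2$, there is an implementation with $N$ cells and no delay such that*
$$|\hat y_k-y_k|\le\varepsilon\,\|\bar K\|_2\|u\|_2\qquad(1\le k\le L).$$
*Each step consists of $O(\log^3N\log^2(L/\varepsilon))$ rotations, one update $a\gets\alpha a+\beta u_k$ of a single cell with $\alpha^2+\beta^2=1$, and a readout from two cells. A variant uses $O(\log N\log^2(L/\varepsilon))$ rotations per step, amortized.*

Every operation is a contraction in the state, so a rounding error committed at one step is never amplified at a later one.

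A different construction gives exact outputs. It uses part of the state as an input buffer while that part still holds its own data, and cancels the effect of those data by linearity.

**Theorem 2 (Exact In-Place Recurrence).** *Over an FFT field, every SSM with $N\ge2$ states and a fixed step size has an exact implementation with $N$ cells and no delay. Any $N$ consecutive steps take $O(N\log^2N)$ arithmetic operations and $O(N\log N)$ accesses.*

Over prime fields, the access count is optimal in the worst case. Clifford and Jalsenius [9] show that online convolution with a suitable length-$N$ filter needs $\Omega(\log N)$ amortized accesses when a word holds one input symbol. Such a filter is an $N$-state SSM.

## 4 Lower Bounds: Variable Step Sizes

Equation (1) can be written as
$$x_k=\bar A(\sigma_k)\big(x_{k-1}+u_k\,b(\sigma_k)\big),\qquad b(\sigma)=2(\sigma+A)^{-1}B. \tag{4}$$

For a minimal SSM, the directions $b(\sigma)$ span the whole state space. Cells that are left unchanged therefore lose information about the current state at a steady rate. An implementation with $s$ spare words can afford only $s$ words of outdated information. We make this argument precise in two models. Proofs are in Appendix C.

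### 4.1 Real Arithmetic

Some regularity is needed to prevent a program from packing several real numbers into one. We call an implementation **regular** if there is a nonempty open set of streams on which:

- the sets of cells read and written at each step are constant; and
- all cell contents are $C^1$ functions of the stream.

An *algebraic program* performs boundedly many arithmetic operations, square roots and comparisons in each step. It is regular, because its cell contents and access pattern are semialgebraic functions of the stream.

**Theorem 3 (Real Lower Bound).** *Consider a regular exact implementation of a minimal real SSM with variable step size, using $N+s$ cells and delay $d$. On a nonempty open set of streams, the following hold among steps $N+1,\dots,L-N$.*

1. *Any $s+1$ consecutive steps write at least $N$ distinct cells.*
2. *Any $d+1$ consecutive steps read at least $N$ distinct cells.*

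Together with Lemma 2.1, this determines the tradeoff. For $L\ge8N$ and $\min(s,d)<N$, the optimal amortized number of accesses is
$$\Theta\!\left(\frac{N}{\min(s,d)+1}\right),$$
and the operation count of buffering is within $O(\log^2N)$ of this.

### 4.2 Finite Words

Over a finite field, no regularity assumption is needed.

**Theorem 4 (Cell-Probe Lower Bound).** *Let $q\ge9N^2$ be odd and let $3s+4\le N$. For every minimal SSM over $\mathbb F_q$, there is a distribution on variable-step streams with the following property. Every exact implementation with $N+s$ cells and arbitrary delay writes at least $N/2$ distinct cells in expectation during any $8(s+1)$ consecutive steps among $N+1,\dots,L-N$.*

By Linnik's theorem, there are primes $q=N^{O(1)}$ to which both Theorems 2 and 4 apply. Hence the separation holds with words of $O(\log N)$ bits. With $N$ cells, the same SSM costs $O(\log N)$ amortized accesses at a fixed step size and $\Omega(N)$ at a variable one.

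**Table 1.** Cost per step. Lower bounds count accesses and are amortized over the interior of the stream.

| Result | Step size | Outputs | Cells | Cost |
|---|---|---|---|---|
| S4 recurrence [1] | either | exact | $N$ | $O(N)$ |
| Buffering | variable | exact | $N+s$ | $\tilde O(1+N/(\min(s,d)+1))$ amortized |
| **Theorem 1** | fixed | error $\varepsilon$ | $N$ | $O(\log^3N\log^2(L/\varepsilon))$ |
| **Theorem 2** | fixed | exact | $N$ | $O(\log^2N)$ amortized |
| **Theorem 3** | variable | exact, $\mathbb R$ | $N+s$ | $\ge N/(\min(s,d)+1)$ |
| **Theorem 4** | variable | exact, $\mathbb F_q$ | $N+s$ | $\ge N/(16(s+1))$ |

## 5 Conclusion

With a fixed step size, an SSM can be run in polylogarithmic time inside the $N$ words that hold its state. When step sizes arrive with the tokens, exact evaluation of a minimal SSM obeys a tradeoff between time and spare memory, and buffering attains it up to logarithmic factors. The ability to change resolution at any token therefore has a provable computational price.

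## A Discussion

**Related Work.** The closest algorithms are block filtering [2] and online convolution [3–6]. Together they give polylogarithmic time with $O(N)$ memory. Beylkin [10] gives a different stable approximation, based on a cascade of matrix powers. To our knowledge, no earlier method has sublinear cost for general SSMs with only $N$ cells.

Theorem 1 uses the classical input-normal realization. Its nested spaces are weighted versions of the multiwavelet spaces of [11]. Pairing long time windows with short frequency intervals is the principle behind butterfly algorithms [12]. The correction (3) follows the forward and backward evolutions of [13], and the scheduling follows the approach of [4].

Theorem 2 borrows occupied memory, as in catalytic computation [14]. In-place Toeplitz products and polynomial remainders were developed in [15]. The additional difficulty here is that information about inputs and outputs must be held across many steps without free cells.

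The closest lower bound is that of Gál and Miltersen [16]. They prove a product tradeoff between redundancy and *query* time for static problems such as polynomial evaluation. Theorems 3(1) and 4 concern *writes*, and hold even when no output is due until the end. The known tight tradeoffs for dynamic succinct dictionaries [17] involve at most logarithmic time. Theorem 3(2) is an information-transfer argument in the style of [18], and measuring real-valued information by the rank of differentials goes back to [19].

**Limitations and Future Directions.** The lower bounds require exact outputs and a single pass. They do not cover approximate evaluation, or step sizes that can be read again. Theorem 2 makes no claim of numerical stability.

We have run no experiments. The bounds are asymptotic, and we do not expect Theorem 1 to give a speedup at the common state size $N=64$. Reducing its logarithmic factors and building its tables quickly are natural next questions.

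## B In-Place Algorithm Details

### B.1 Proof of Theorem 1

**Reduction 0: Unitary Plus Rank One.** Restrict the SSM to the span of the vectors $\bar A^j\bar B$, and let $N$ now denote the dimension of that span. The Gramian $\sum_j\bar A^j\bar B\bar B^*(\bar A^*)^j$ converges and is positive definite. Conjugating by its square root makes it the identity, so that
$$\bar A\bar A^*+\bar B\bar B^*=I,\qquad \|C\|=\|\bar K\|_2.$$

The polar decomposition of $\bar A$ gives (2), with the spectrum of $H$ in $[0,2\pi)$. If $N<8$, we apply (2) directly. Assume from now on that $N\ge8$, so $n\ge3$.

Write $J=I-\gamma ee^*$, where $e=\bar B/\|\bar B\|$ and $0\le\gamma\le1$. Since $JJ^*+\bar B\bar B^*=I$,
$$\|Jx+\bar Bu\|^2\le\|x\|^2+|u|^2. \tag{5}$$

We will use an orthonormal basis that starts with $e$ and whose first two vectors span a space containing $E$. In this basis, $x\mapsto Jx+\bar Bu$ is the single-cell update in the theorem, and $Cx$ involves two cells.

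**Reduction 1: Nested Subspaces.** Choose an integer $p=O(\log(L/\varepsilon))$ such that
$$\eta:=\frac{2\pi^{p+1}}{(p+1)!}\le\frac{\varepsilon}{5nL}.$$
Set $p_\ell=p$ for the amortized variant, and $p_\ell=(\ell+1)p$ for the worst-case variant.

The intervals of *level* $\ell$ are the $2^\ell$ equal half-open subintervals of $[0,2\pi)$. Let $P_I$ be the spectral projector of $H$ onto an interval $I$. For $0\le\ell<n$ and $I$ of level $\ell$, define
$$V_I=\operatorname{span}\{H^jP_Iv:\ v\in E,\ 0\le j\le p_\ell\},\qquad V_\ell=\bigoplus_I V_I.$$

Put $V_n=\mathbb C^N$. The spaces $V_\ell$ are nested, and $\dim V_I\le2(p_\ell+1)$. The orthogonal projector $\Pi_\ell$ onto $V_\ell$ commutes with $P_I$ whenever $I$ has level at most $\ell$.

Let $H_\ell=\Pi_\ell H\Pi_\ell$, so $H_n=H$. The matrix $W_\ell$ in (3) commutes with the projectors $P_I$ of level at most $\ell$, and is the identity on $V_{\ell+1}^\perp$.

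**Lemma B.1.** *For $0\le\ell<n$, $|t|\le2^\ell$ and $f\in E$,*
$$\|e^{itH_\ell}f-e^{itH_{\ell+1}}f\|\le\eta\|f\|.$$
*In the worst-case variant, this also holds for $f\in V_{\ell-1}$ when $\ell\ge1$.*

*Proof.* Fix $I$ of level $\ell$. In both cases, $H^jP_If\in V_I$ for $j\le p$. Hence $g(H_\ell)P_If=g(H_{\ell+1})P_If$ for every polynomial $g$ of degree at most $p$.

Let $g$ be the degree-$p$ Taylor polynomial of $\theta\mapsto e^{it\theta}$ at the midpoint of $I$. Since $|t|\,|I|/2\le\pi$, its error on $I$ is at most $\eta/2$.

For $j\in\{\ell,\ell+1\}$, the restriction of $H_j$ to $P_IV_j$ has its spectrum in $I$. The claimed bound therefore holds for $P_If$. The errors for different $I$ are orthogonal, so it holds for $f$. ∎

**Reduction 2: Removing One Level at a Time.**

**Lemma B.2.** *The outputs of Algorithm 1 have error at most $4nL\eta\|C\|\|u\|_2$.*

*Proof.* Let $\mathcal A_\ell$ be Algorithm 1 with $H_\ell$ in place of $H_0$ in line 1, and with only the corrections of level at least $\ell$. Then $\mathcal A_0$ is Algorithm 1 and $\mathcal A_n$ is the exact recurrence. By (5), all their states have norm at most $\|u\|_2$.

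We compare $\mathcal A_\ell$ and $\mathcal A_{\ell+1}$ on consecutive windows of $w=2^\ell$ steps. Let $G$ be $H_\ell$ for the first algorithm and $H_{\ell+1}$ for the second. Number the steps of a window $t=1,\dots,w$. Let $z_0$ be the state at the start of the window. Put $z_t=e^{-itG}x_t$, where $x_t$ is the state after line 1. Then
$$z_t=(I-\gamma e_te_t^*)z_{t-1}+\|\bar B\|e_tu_t,\qquad \hat y_t=Ce^{itG}z_t,\qquad e_t=e^{-itG}e.$$

By Lemma B.1, the two versions of $e_t$ differ by at most $\eta$, and those of $Ce^{itG}$ by at most $\eta\|C\|$. The matrices $I-\gamma e_te_t^*$ are contractions and differ by at most $2\eta$. The distance between the two versions of $z_t$ thus grows by at most $3\eta\|u\|_2$ per step.

By (3), both algorithms end the window by mapping $z_w$ to $e^{iwH_{\ell+1}}z_w$. They then apply the same higher corrections. These operations preserve the distance.

The outputs of the two algorithms therefore differ by at most $(3L+1)\eta\|C\|\|u\|_2$. Summing over $\ell$ proves the lemma. ∎

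**Counting Rotations.** By Givens elimination, a unitary matrix of order $m$ is a product of $O(m^2)$ rotations. If it has lower bandwidth $\beta\ge1$, then $O(m\beta)$ rotations suffice.

We also use the following observation. Given a unitary $W$, any orthonormal list $v_1,\dots,v_\beta$ extends to an orthonormal basis in which $W$ has lower bandwidth $\beta$. To obtain $v_{j+\beta}$, orthogonalize $Wv_j$ against the earlier vectors, and take any new unit vector if the remainder is zero. An empty list can first be replaced by one arbitrary unit vector.

Define the *layers* $Y_0=V_0$ and $Y_{\ell+1}=V_{\ell+1}\ominus V_\ell$. The cells hold the coordinates of $x$ in orthonormal bases of these layers. For $\ell+1<n$, choose the basis of $Y_{\ell+1}$ as a union of bases of the spaces $P_IY_{\ell+1}$, with $I$ of level $\ell$. The basis of $Y_n$ is chosen separately for each variant.

**The Amortized Bound.** Fix an orthonormal basis of each $V_I$. If $I$ has level $j<n-1$ and children $I',I''$, then
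$$V_I\oplus P_IY_{j+1}=V_{I'}\oplus V_{I''}.$$
Changing between the bases on the two sides takes $O(p^2)$ rotations. Hence $O(2^\ell p^2)$ rotations convert the coordinates in $Y_0,\dots,Y_\ell$ to coordinates in the spaces $V_I$ of level $\ell$.

In these coordinates, $W_\ell$ is block diagonal with blocks $V_I\oplus P_IY_{\ell+1}$. For $\ell<n-1$, each block has order $O(p)$. For $\ell=n-1$, choose the basis of $P_IY_n$ by the observation above, starting from the basis of $V_I$. Then $W_{n-1}$ takes $O(Np)$ rotations.

Including the conversion and its inverse, each $W_\ell$ costs $O(2^\ell p^2)$. It is applied once every $2^\ell$ steps, so the amortized cost is $O(np^2)$.

**The Worst-Case Bound.** We first modify the corrections so that each involves only two layers.

Suppose that $W$ is unitary, $\Pi$ is an orthogonal projector, and $\|(W-I)\Pi\|\le\eta<1$. Write $W$ in blocks with respect to $\Pi$. Both off-diagonal blocks have norm at most $\eta$. The lower right block has singular values in $[\sqrt{1-\eta^2},1]$, so it is within $\eta^2$ of its unitary polar factor $U$. Consequently $\|W-(I\oplus U)\|\le3\eta$.

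For $\ell\ge1$, Lemma B.1 gives $\|(W_\ell-I)\Pi_{\ell-1}\|\le\eta$. Apply the preceding construction on each space $P_IV_{\ell+1}$, with $I$ of level $\ell-1$. This gives a unitary $W'_\ell$ within $3\eta$ of $W_\ell$ that acts only on $Y_\ell\oplus Y_{\ell+1}$. It is block diagonal over these intervals.

At most $L$ corrections of positive level are applied. After replacing them by $W'_\ell$, the total error is at most
$$(4n+3)L\eta\|C\|\|u\|_2\le\varepsilon\|\bar K\|_2\|u\|_2.$$

For $\ell<n-1$, the blocks of $W'_\ell$ have order $O(np)$. For $\ell=n-1$ and $I$ of level $n-2$, choose the basis of $P_IY_n$ by the bandwidth observation, starting from the basis of $P_IY_{n-1}$. In every case, $W'_\ell$ takes $O(2^\ell n^2p^2)$ rotations, all within its own two layers.

Apply $W_0$ and $W'_1$ immediately when they are due. For $\ell\ge2$, spread the copy of $W'_\ell$ due at step $k$ evenly over the steps
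$$k+2^{\ell-2},\ \dots,\ k+2^{\ell-1}-1.$$
This interval begins after the level-$(\ell-1)$ correction due at $k$ has finished. It ends before the next correction of level $\ell-1$ or $\ell$ is due.

Corrections whose levels differ by at least two use disjoint cells, and lines 1 and 2 use only $Y_0$. The schedule therefore preserves the order of all operations that share a cell, and the outputs are unchanged. Each level contributes $O(n^2p^2)$ rotations to a step, for a total of $O(n^3p^2)$. ∎

### B.2 Proof of Theorem 2

Let $Z$ be the down-shift matrix. Call a square matrix $T$ *Toeplitz-like* if $T-ZTZ^\top$ has rank $O(1)$. We use the following standard facts, valid over any field [20, 21].

- Toeplitz matrices are Toeplitz-like.
- The property survives a bounded number of sums, products, inversions, and passages to contiguous submatrices padded with zeros.
- A Toeplitz-like matrix is a sum of $O(1)$ products of two triangular Toeplitz matrices.

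**Lemma B.3.** *Over an FFT field, let $m\le N/16$ be a power of two and let $T$ be Toeplitz-like of order $m$. For disjoint blocks of cells $a,c$, the update $c\gets c+Ta$ takes $O(m\log m)$ operations. It uses at most $5m$ other cells, whose contents are arbitrary and are restored.*

*Proof.* First let $T$ be Toeplitz. It is the leading block of a circulant $\Gamma$ of order $2m$. Choose a scalar $t$ such that $\Gamma+tI$ is invertible.

In-place FFTs apply $\Gamma+tI$ or its inverse to a borrowed block $g$ of length $2m$. Over $\mathbb R$, we borrow $4m$ cells, treat them as complex numbers, and use their real parts below.

Apply $\Gamma+tI$ to $g$, subtract its first $m$ entries from $c$, and apply the inverse. Add $a$ to the first $m$ entries of $g$, and repeat these three operations with addition in place of subtraction. Then subtract $a$ from $g$. This restores $g$ and adds $(T+tI)a$ to $c$. Subtracting $ta$ from $c$ finishes the update.

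For a product $T_1T_2$ of Toeplitz matrices, borrow a further block $h$ and perform
$$c\gets c-T_1h,\qquad h\gets h+T_2a,\qquad c\gets c+T_1h,\qquad h\gets h-T_2a.$$
The general case is a sum of $O(1)$ such products. ∎

The proof only reads $a$ and only adds to $c$, so either block may be shorter than $m$.

It follows that $a\gets Ta$ takes $O(m\log^2m)$ operations in place when $T$ is triangular Toeplitz. In the lower triangular case, recursively multiply the second half of $a$, add the contribution of the first half, and recursively multiply the first half. The upper triangular case is symmetric.

**Reduction 0: Invertible and Nilpotent Parts.** Pass to a minimal realization of $(\bar A,\bar B,C)$. Split $\bar A$ as a direct sum of an invertible matrix and a nilpotent matrix. Both resulting SSMs are minimal. We run them separately and add their outputs.

A part of dimension below 32 is run directly. For a larger part, write $N$ for its dimension and choose a power of two $w$ with $N/32<w\le N/16$. We show how to process a window of $w$ steps, beginning with the invertible part.

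**Reduction 1: One Coordinate per Input.** Use the basis $\bar B,\bar A\bar B,\dots,\bar A^{N-1}\bar B$. A state is then a polynomial modulo the characteristic polynomial $\chi(z)$ of $\bar A$, and $\bar A$ is multiplication by $z$.

At the start of the window, replace $x$ by $p=z^wx\bmod\chi$. To do this in place, write $z^wx=\chi g+p$.

1. The quotient $g$ is a triangular Toeplitz matrix applied to the top $w$ coefficients of $x$. Compute it in their cells.
2. Form $p_j=x_{j-w}-(\chi g)_j$ for $w\le j<N$, using Lemma B.3 on $O(1)$ blocks.
3. Replace $g$ by $-\chi g\bmod z^w$, which is another triangular Toeplitz product.
4. Put the cells in order with $O(N)$ swaps.

At step $k$ of the window, let $i=w-k$, and add $u_k$ to $p_i$. This maintains $p=\bar A^{w-k}x_k$. The output is
$$y_k=(Fp)_i,\qquad F_{ij}=C\bar A^{j-i}\bar B\qquad(0\le i<w,\ 0\le j<N).$$
At the end of the window, $p$ is the new state.

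**Reduction 2: One Coordinate per Output.** Extending $F$ to $N$ rows gives a Toeplitz matrix, which is invertible by minimality. The first $w$ columns of its inverse form a matrix $D$ with $FD=I$.

Split $p=(v,a,c)$ into blocks of lengths $w,w,N-2w$. Split $F=[F_0\ F_1\ F_2]$ and $D=(D_0;D_1;D_2)$ accordingly. Choose a scalar $t$ such that $D_1+tI$ and $I+tF_1$ are invertible. This excludes at most $2w$ values. Put
$$Y=(D_1+tI)^{-1},\qquad G=(I+tF_1)Y=F_1+(F_0D_0+F_2D_2)Y.$$

Perform, in order,
$$v\gets v-D_0Ya,\qquad c\gets c-D_2Ya,\qquad a\gets a+G^{-1}(F_0v+F_2c).$$
Now $Ga=Fp$. Let $h$ be the first $w$ cells of $c$, and perform
$$h\gets h+Ga,\qquad a\gets a-G^{-1}h,\qquad h\gets h+Ga.$$
These last three updates send $(a,h)$ to $(-G^{-1}h,\,Ga)$. Thus $h$ now holds $Fp$.

All six updates split into $O(1)$ Toeplitz-like blocks of order $w$. They define an invertible linear change of coordinates $\Phi$. Lemma B.3 applies $\Phi$ or $\Phi^{-1}$ in $O(w\log w)$ operations.

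Let $T=F_0$. Tracing the six updates shows that adding $u$ to $p_i$, for $i<w$, has exactly the following effect in the new coordinates:
$$v_i\gets v_i+u,\qquad h\gets h+u\,T_{\cdot i}. \tag{6}$$

**Reduction 3: An Occupied Buffer.** We carry out the updates (6) by a recursive procedure $\mathrm{Serve}(I)$, where $I$ is an interval of indices processed in decreasing order.

For $I=\{i\}$, receive $u$, add it to $v_i$, add $T_{ii}u$ to $h_i$, and emit $h_i$. Otherwise, split $I$ into its earlier half $I_1$ and its later half $I_2$, and perform
$$\begin{aligned}
&h_{I_2}\gets h_{I_2}-T_{I_2I_1}v_{I_1};&&\mathrm{Serve}(I_1);&&h_{I_2}\gets h_{I_2}+T_{I_2I_1}v_{I_1};\\
&h_{I_1}\gets h_{I_1}-T_{I_1I_2}v_{I_2};&&\mathrm{Serve}(I_2);&&h_{I_1}\gets h_{I_1}+T_{I_1I_2}v_{I_2}.
\end{aligned}$$

The old contents of $v$ cancel in each line. Write $u_I$ for the inputs assigned to $I$. By induction, $\mathrm{Serve}(I)$ adds $u_I$ to $v_I$ and $T_{II}u_I$ to $h_I$. It emits the correct outputs whenever $h_I$ is up to date on entry.

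Serving the whole window and then applying $\Phi^{-1}$ therefore gives the new state. Each level of the recursion takes $O(w\log w)$ operations and $O(w)$ accesses. The work at the two ends of the window takes $O(w\log^2w)$ operations and $O(N)$ accesses. A window thus costs $O(w\log^2w)$ operations and $O(w\log w)$ accesses.

**The Nilpotent Part.** Here $\bar K_j=0$ for $j\ge N$, and between windows we store the last $N$ inputs. The oldest $w$ of them will not be needed after the coming window.

Replace these $w$ inputs by their contributions to the next $w$ outputs, which is a triangular Toeplitz product. Add the contributions of the other stored inputs using Lemma B.3. Call the resulting block $h$.

At step $k$ of the window, emit $h_k+\bar K_0u_k$ and overwrite $h_k$ by $u_k$. Whenever the first half of a dyadic interval of steps is complete, add the contributions of its inputs to the cells of the second half. This is again a Toeplitz update.

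Each pair of distinct steps is handled once, before the later output is due. At the end, $h$ holds the newest $w$ inputs, and $O(N)$ swaps restore the order. The costs are the same as for the invertible part. ∎

## C Lower Bound Details

### C.1 Consequences of Minimality

**Lemma C.1.** *Let $(A,B,C)$ be minimal.*

1. *For each admissible $\sigma$, the SSM $(\bar A,\bar B,C)$ is minimal.*
2. *For a row vector $\psi\ne0$, the equation $\psi b(\sigma)=0$ has at most $N-1$ admissible solutions.*
3. *For a vector $v\ne0$, the equation $C\bar A(\sigma)v=0$ has at most $N$ admissible solutions.*

*Proof.* We have $A=\sigma(\bar A-I)(\bar A+I)^{-1}$, so $A$ and $\bar A$ are polynomials in each other. Also, $\bar B$ is obtained from $B$ by an invertible polynomial in $A$. This proves (1).

The functions in (2) and (3) are rational in $\sigma$, with numerators of degree at most $N-1$ and $N$. Their expansions at infinity are
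$$2\sum_{j\ge0}(-1)^j\psi A^jB\,\sigma^{-j-1}\qquad\text{and}\qquad Cv+2\sum_{j\ge1}CA^jv\,\sigma^{-j}.$$
By minimality, neither is zero. ∎

Let $M_k$ denote the contents of all cells after step $k$.

**Lemma C.2.** *In an exact implementation of a minimal SSM, with any delay, $x_k$ is a function of $M_k$ for $k\le L-N$.*

*Proof.* Take two prefixes that give the same $M_k$. Extend both by the same tokens, with a constant admissible $\sigma$. The outputs $y_{k+1},\dots,y_{k+N}$ are emitted after step $k$, so they agree in the two runs.

The difference $\delta$ of the two states then satisfies $C\bar A^j\delta=0$ for $1\le j\le N$. Lemma C.1(1) and the invertibility of $\bar A$ give $\delta=0$. ∎

### C.2 Proof of Theorem 3

For a tuple $f$ of $C^1$ functions of the stream, let $\langle f\rangle$ be the span of their differentials at the stream under consideration.

Shrink the open set supplied by regularity to an open box on which every subtuple of every $M_k$ has constant rank. This is possible because there are finitely many subtuples, and each attains its maximum rank on an open set.

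If a $C^1$ function $g$ is determined by such a subtuple $R$, then
$$\langle g\rangle\subseteq\langle R\rangle. \tag{7}$$
Indeed, the constant rank theorem shows that the level sets of $R$ are manifolds with tangent spaces $\ker dR$, and $g$ is constant on them.

The determinant of $\partial x_N/\partial(u_1,\dots,u_N)$ is rational in the $\sigma_j$. By Lemma C.1(1), it is nonzero when they are all equal. Shrink the box again so that it never vanishes. Since each $\bar A(\sigma)$ is invertible, we then have $\dim\langle x_k\rangle=N$ for every $k\ge N$.

**Writes.** Consider steps $k+1,\dots,k'$, where $k'=k+s+1$. Let $w$ be the number of distinct cells written during these steps. Let $R$ be the contents of the remaining cells, which depend only on the first $k$ tokens.

Fix those $k$ tokens in the box, and put $\rho=\dim\langle R\rangle$. For $k\le j\le k'$, define
$$\Psi_j=\{\psi\in\mathbb R^{1\times N}:\ \psi\,dx_j\in\langle R\rangle\}.$$
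This space depends only on the first $j$ tokens. Its dimension equals that of $\langle x_j\rangle\cap\langle R\rangle$. In particular, $\dim\Psi_k\le\rho$.

Let $\varphi\in\Psi_{j+1}$. The form $\varphi\,dx_{j+1}$ has no component along $du_{j+1}$ or $d\sigma_{j+1}$, because no form in $\langle R\rangle$ has one. By (4), the row $\psi=\varphi\bar A(\sigma_{j+1})$ therefore satisfies
$$\psi\in\Psi_j,\qquad \psi\,b(\sigma_{j+1})=0.$$

If $\Psi_j\ne0$, Lemma C.1(2) lets us choose $\sigma_{j+1}$ in the box so that the second condition defines a proper subspace of $\Psi_j$. Choosing the tokens successively in this way gives
$$\dim\Psi_{k'}\le\max(0,\ \rho-s-1).$$

On the other hand, Lemma C.2 and (7) give $\langle x_{k'}\rangle+\langle R\rangle\subseteq\langle M_{k'}\rangle$. Hence
$$N+\rho-\dim\Psi_{k'}\ \le\ \dim\langle M_{k'}\rangle\ \le\ \min(N+s,\ \rho+w).$$

The first term in the minimum gives $\dim\Psi_{k'}\ge\rho-s$. This is compatible with the preceding upper bound only if $\Psi_{k'}=0$. The second term then gives $w\ge N$. The access pattern is constant on the box, so this holds for all its streams.

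**Reads.** Consider steps $k+1,\dots,k+d+1$. Let $R$ be the contents, after step $k$, of the cells read during these steps.

The output $y_{k+1}$ is emitted during these steps, so it is determined by $R$ and their tokens. Fixing those tokens shows that $C\bar A(\sigma)x_k$ is determined by $R$, for every $\sigma$ in an interval.

By Lemma C.1(3), the rows $C\bar A(\sigma)$ span $\mathbb R^{1\times N}$. Thus (7) gives $\langle x_k\rangle\subseteq\langle R\rangle$, and $R$ has at least $N$ entries. ∎

### C.3 Proof of Theorem 4

Choose all $u_k$ independently and uniformly. Use one fixed admissible $\sigma$ in the first $N$ steps, and independent uniform admissible values afterwards.

By Lemma C.1(1), $x_N$ is uniform on $\mathbb F_q^N$. Every later step applies an independently chosen bijection, so $x_k$ is uniform for all $k\ge N$.

In what follows, densities and $L^2$ norms refer to the uniform probability measure on $\mathbb F_q^N$.

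**Lemma C.3 (Mixing).** *If a step with an independent uniform token turns a state with density $f$ into one with density $f'$, then*
$$\|f'-1\|_2^2\le q^{-1/2}\|f-1\|_2^2.$$

*Proof.* Fix $\sigma$ and use (4). Adding a uniform multiple of $b(\sigma)$ keeps the Fourier coefficient $\hat f(\psi)$ if $\psi b(\sigma)=0$, and sets it to zero otherwise. Applying $\bar A(\sigma)$ permutes the points, so it preserves the distance from the uniform density.

Averaging over $\sigma$ and using convexity gives
$$\|f'-1\|_2^2\le\sum_{\psi\ne0}|\hat f(\psi)|^2\,\Pr_\sigma[\psi b(\sigma)=0].$$
There are at least $q-2N-1\ge q/2$ admissible values of $\sigma$. By Lemma C.1(2), each probability is at most $2N/q\le q^{-1/2}$. ∎

Put $r=4(s+1)$, so that $r\le N+s$. Fix any set of $r$ cells. Let $R$ be their contents after step $k$, let $R'$ be their contents after step $k+2r$, and let $X=x_{k+2r}$. We write $\mathsf H$ for Shannon entropy in base $q$.

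**The New Contents Are Informative.** By Lemma C.2, $X$ is determined by $R'$ and the other $N+s-r$ cells. Therefore
$$\mathsf H(X\mid R')\le N+s-r. \tag{8}$$

**The Old Contents Are Not.** Let $f_a$ be the density of $x_k$ given $R=a$. Since $x_k$ is uniform, $f_a\le1/\Pr[R=a]$. The density has mean 1, so $\|f_a\|_2^2\le1/\Pr[R=a]$. It follows that
$$\mathbb E\,\|f_R-1\|_2^2\le q^r.$$

The next $2r$ tokens are independent of $(R,x_k)$. Let $g_a$ be the density of $X$ given $R=a$. Applying Lemma C.3 a total of $2r$ times gives $\mathbb E\,\|g_R-1\|_2^2\le1$. Two applications of Jensen's inequality now give
$$N-\mathsf H(X\mid R)\le\mathbb E\log_q\|g_R\|_2^2\le\log_q2. \tag{9}$$

**Counting Changed Cells.** Let $w$ be the number of positions in which $R$ and $R'$ differ. Given $R$, we can specify $R'$ by the set of these positions and their new values. Hence
$$\mathsf H(R'\mid R)\le r\log_q2+\mathbb E\,w.$$

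Combine this with (8), (9), and the inequality $\mathsf H(X\mid R)\le\mathsf H(X\mid R')+\mathsf H(R'\mid R)$. Since $q\ge16$ and $s=r/4-1$, we obtain
$$\mathbb E\,w\ \ge\ r-s-(r+1)\log_q2\ \ge\ r/2.$$

This holds for every set of $r$ cells. Averaging over these sets shows that at least $(N+s)/2$ cells change in expectation during the $2r=8(s+1)$ steps. Every changed cell has been written. ∎

## D Buffering Details

We prove Lemma 2.1. Use the basis $B,AB,\dots,A^{N-1}B$. A state is then a polynomial modulo the characteristic polynomial $\chi(z)$ of $A$, and $C$ is a linear functional on these residues.

One step is the map $x\mapsto(Px+U)/Q$, where
$$(P,U,Q)=(\sigma+z,\ 2u,\ \sigma-z).$$
Admissibility makes $Q$ invertible modulo $\chi$. A map $(P_1,U_1,Q_1)$ followed by a map $(P_2,U_2,Q_2)$ is represented by
$$(P_1P_2,\ \ P_2U_1+Q_1U_2,\ \ Q_1Q_2).$$

**Updating the State.** Store the first $m-1$ tokens of a block in $2(m-1)\le s$ cells. When the last token arrives, compute the triples for a balanced tree of subintervals of the block. This takes $O(m\log^2(2m))$ operations.

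Let $(P,U,Q)$ be the triple for the whole block. The fast Euclidean algorithm computes $Q^{-1}\bmod\chi$, and hence the new state, in $O(N\log^2N)$ operations [21].

**Recovering the Outputs.** Let $x$ be the state at the start of the block. On polynomials $h$ of degree at most $m$, define
$$f(h)=C(Q^{-1}xh),\qquad g(h)=C(Q^{-1}h).$$
Their values on monomials are Hankel products with the fixed sequence $(CA^jB)_{j\le2N}$. They cost $O(N\log N)$ operations.

Let $(P_{\le k},U_{\le k},Q_{\le k})$ be the triple for the first $k$ steps, and put $Q_{>k}=Q/Q_{\le k}$. Then
$$y_k=f(P_{\le k}Q_{>k})+g(U_{\le k}Q_{>k}).$$

By the composition rule, the outputs of the two halves of the block have the same form, with functionals
$$\begin{aligned}
f_1(h)&=f(Q_2h),& g_1(h)&=g(Q_2h),\\
f_2(h)&=f(P_1h)+g(U_1h),& g_2(h)&=g(Q_1h).
\end{aligned}$$

These take $O(m\log(2m))$ operations to compute. Recursing gives all outputs in $O(m\log^2(2m))$ operations, with delay at most $m-1\le d$. A final incomplete block is processed in the same way at step $L$. Each block accesses $O(N+m)=O(N)$ cells. ∎
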